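# When Is the Pattern Encoding Decidable?

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we study how hard it is to decide the formula that a pattern planner gives to its solver. The input is a linear numeric planning problem, a pattern, and a bound $n$ in unary. We show that satisfiability is NP-complete if all rolled actions have constant increments. It is NEXP-complete if they are *proportional*, meaning that the increments of each action are multiples of one linear expression. This condition on effects cannot be relaxed: for any non-proportional set of linear increments, admitting one further action with those effects makes the problem undecidable at $n=1$. We also prove that, with no limit on the Boolean variables, the problem is decidable with two numeric variables and undecidable with three. Consequently, no correct computable encoding that dominates the pattern encoding has decidable satisfiability.

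## Introduction

Plan existence in numeric planning is undecidable (Helmert 2002). Symbolic planners, following Kautz and Selman (1992), replace it with a series of bounded questions: for $n=1,2,\ldots$, a solver is asked whether some plan has $n$ steps. If each step executes an action at most once, these questions belong to linear arithmetic. The rolled-up encoding (Scala et al. 2016) lets a step repeat an action any number of times. The pattern encoding (Cardellini, Giunchiglia, and Maratea 2024) also lets a step chain such repetitions, and it has since been extended to temporal problems and to symbolic search (Cardellini and Giunchiglia 2025a,b). Both encodings multiply a repetition count by an expression in the state variables. Yet the planner has to refute one bound before it moves to the next.

In this paper, we ask when these formulas can be decided, and at what cost. The answer depends on whether the state controls only how far a rolled action moves, or also the line along which it moves. We prove that:

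1. Satisfiability is NP-complete when rolled actions have constant increments. It is NEXP-complete when each has proportional increments, already with four numeric variables.
2. Every non-proportional set of linear increments leads to undecidability at bound 1, even if one action carries it and all other rolled actions are proportional.
3. With any number of Boolean variables, two numeric variables give a decidable problem and three give an undecidable one.

The closest earlier work concerns flat counter systems, i.e., programs without nested loops. Their reachability problem is decidable when the update matrices generate a finite monoid (Finkel and Leroux 2002; Iosif and Sangnier 2016), a condition that already excludes $x \mathrel{+}= y$. Haase et al. (2009) use divisibility to analyse one counter updated by fixed parameters. Our upper bound carries their idea over to any number of rational variables, with increments that change along the plan. Our NEXP lower bound rests on the recent theorem of Barros, Cadilhac, and Pérez (2026) about arithmetic with divisibility.

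Hilbert's tenth problem has been reduced to flat parametric counter automata (Bozga, Iosif, and Lakhnech 2006) and to products of matrix powers (Bell et al. 2008). Undecidability with many variables and many unrestricted actions is therefore to be expected. To our knowledge, the exact borders, in the form of the effects and in the number of variables, are new.

After the preliminaries, we classify the rolled actions and prove the three results in turn. We then derive consequences for other encodings. A running example accompanies the constructions.

## Preliminaries

A *numeric planning problem* $\Pi=\langle V_B,V_N,A,I,G\rangle$ has Boolean variables $V_B$, rational variables $V_N$, actions $A$, an initial state $I$ and goal formulas $G$. A *linear expression* $\psi$ over $V_N$ has rational coefficients and may have a constant term. A *condition* is $v=\top$, $v=\bot$ or $\psi\unrhd0$, with $\unrhd\in\{\ge,>,=\}$. Goal formulas are propositional combinations of conditions.

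An action is a pair $\langle \mathrm{pre}(a),\mathrm{eff}(a)\rangle$, consisting of a set of conditions and a set of simultaneous effects $v:=\top$, $v:=\bot$ or $v:=\psi$ on distinct variables. A *plan* is a sequence of actions that is executable from $I$ and ends in a state satisfying $G$.

We use the terminology of Cardellini, Giunchiglia, and Maratea (2024). Suppose that $\psi$ contains no variable assigned by $a$. Then the effect $v:=v+\psi$, written $v\mathrel{+}=\psi$, is a *linear increment*, and we call $\psi$ its *rate*. The effect $v:=\psi$ is a *simple assignment*. An action is *eligible for rolling* if (i) it falsifies none of its Boolean preconditions, (ii) all its numeric effects are of these two kinds, and (iii) it has a linear increment.

**Example.** A vehicle has position $x$, speed $y$ and fuel $z$. The following actions, with no preconditions, are eligible for rolling:
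$$
\mathtt{refuel}:\{z\mathrel{+}=1\},\qquad
\mathtt{cruise}:\{x\mathrel{+}=y,\ z\mathrel{-}=y\},\qquad
\mathtt{drive}:\{x\mathrel{+}=y,\ z\mathrel{-}=1\}.
$$
With `cruise`, fuel is charged by distance. With `drive`, it is charged by the move.

A *pattern* $\prec$ is a finite sequence of actions. It is *simple* if no action occurs twice, and *complete* if every action occurs. For $j\ge2$, let $\psi[a,j]$ be obtained from $\psi$ by replacing $v$ with $v+(j-1)\psi_v$ for each linear increment $v\mathrel{+}=\psi_v$ of $a$, and with $\psi_v$ for each simple assignment $v:=\psi_v$ of $a$.

For states $s,s'$ and a variable $k$ ranging over $\mathbb N$, the formula $R_a(s,k,s')$ says that:

1. $k\le1$ if $a$ is not eligible for rolling.
2. If $k=0$, then $s'=s$.
3. If $k>0$, then $s$ satisfies $\mathrm{pre}(a)$, and $s'$ results from $s$ by applying the effects of $a$ with every rate multiplied by $k$.
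4. If $k>1$, then $s$ satisfies $\psi[a,2]\unrhd0$ and $\psi[a,k]\unrhd0$ for every precondition $\psi\unrhd0$.

Let $a_1;\ldots;a_q$ be $\prec$ repeated $n$ times. Up to substituting away intermediate states, the *pattern encoding with bound $n$* is
$$
\Pi^\prec_n=I(s_0)\wedge\bigwedge_{i=1}^{q}R_{a_i}(s_{i-1},k_i,s_i)\wedge G(s_q).
$$
Each model yields the plan $a_1^{k_1};\ldots;a_q^{k_q}$. *Pattern satisfiability* is the problem of deciding whether $\Pi^\prec_n$ has a model, given $\Pi$, $\prec$ and $n$. Constants are in binary and $n$ is in unary.

The 2024 definition omits the check on $\psi[a,2]$, which is needed for correctness. Without it, $\langle\{x+y\ge0\},\{x\mathrel{+}=1,\ y:=-5\}\rangle$ is accepted with $k=6$ from $x=y=0$, although its second execution fails. Our proofs apply with or without this check.

An *EPAD formula* is a propositional combination of atoms $\ell\ge0$ and $\ell\mid\ell'$ over integer variables, where $\ell,\ell'$ are linear expressions with integer coefficients. Throughout, $\ell\mid\ell'$ means that $\ell'$ is an integer multiple of $\ell$. We use four known facts.

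- **(F1)** Satisfiability of quantifier-free linear formulas over Boolean, integer and rational variables is in NP. This follows from the standard size bounds for linear and integer programs (Schrijver 1986).
- **(F2)** EPAD satisfiability is decidable (Bel'tyukov 1976; Lipshitz 1978), in NEXP (Lechner, Ouaknine, and Worrell 2015), and NEXP-hard under polynomial-time many-one reductions (Barros, Cadilhac, and Pérez 2026, Theorem 1.1).
- **(F3)** Every recursively enumerable $S\subseteq\mathbb N$ equals $\{u_1: u\in\mathbb N^m,\ f(u)=0\}$ for some integer polynomial $f$. In particular, solvability of polynomial equations over $\mathbb N$ is undecidable (see Matiyasevich 1993).
- **(F4)** For all $u_1,\ldots,u_m\in\mathbb N$ there are $g,b\in\mathbb N$ with $u_i=g\bmod(1+ib)$ for every $i$. This is Gödel's $\beta$-function lemma.

## Deciding the Pattern Encoding

### Three Kinds of Rolled Actions

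We call a set of linear increments

1. *constant*, if all its rates are constants;
2. *proportional*, if all its rates are rational multiples of one linear expression; and
3. *steerable*, if it is not proportional, i.e., if two of its rates are linearly independent as functions of the state.

Constant sets are proportional. An action eligible for rolling is classified by its linear increments. A problem is constant (resp. proportional) if all its eligible actions are. Different actions may use different linear expressions, and ineligible actions are unrestricted.

**Example (cont'd).** The action `refuel` is constant. The action `cruise` is proportional, since it moves $(x,z)$ parallel to $(1,-1)$ at every speed. The action `drive` is steerable, since it moves $(x,z)$ by $(y,-1)$.

### Scripts

We present our reductions as programs. A *script* is a finite sequence of instructions over numeric variables. Each instruction is

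1. a simultaneous assignment of linear expressions;
2. a *test*, i.e., a disjunction of conjunctions of numeric conditions; or
3. a *loop* $E^*$, which applies a nonempty set $E$ of linear increments any number $k\ge0$ of times.

A *run* is a choice of iteration counts that passes all the tests. Unless stated otherwise, all variables start at 0.

**Lemma 1.** *From a script one can compute in polynomial time a problem $\Pi$ with the same numeric variables, and a simple and complete pattern $\prec$, such that:*

1. *There is one eligible action for each loop $E^*$, its effects are $E$, and no other action is eligible.*
2. *The runs of the script, the plans of $\Pi$ and the models of $\Pi^\prec_1$ give the same set of final numeric states.*

*Proof.* Insert a trivially true test after each loop, and number the non-loop instructions $1,\ldots,r$. Take Boolean variables $p_0,\ldots,p_r$. Only $p_0$ is initially true, and the goal is $p_r=\top$.

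Instruction $j$ becomes one action, or one action per disjunct if it is a test. Besides its numeric part, this action has precondition $p_{j-1}=\top$ and effects $p_{j-1}:=\bot$, $p_j:=\top$. It is therefore ineligible. A loop $E^*$ immediately before instruction $j$ becomes $\langle\{p_{j-1}=\top\},E\rangle$. The pattern lists the actions in script order.

The variables $p_j$ force every plan to follow this order and to execute each non-loop instruction once. So plans correspond to runs. For each of these actions, $R_a(s,k,s')$ holds exactly when $a^k$ leads from $s$ to $s'$. So plans also correspond to models of $\Pi^\prec_1$. ∎

Four variables suffice to check any EPAD formula, and each loop needs only one increment.

**Lemma 2.** *Let $\varphi(u_1,\ldots,u_m)$ be an EPAD formula, with $m\ge2$. One can compute in polynomial time a script over $g,b,v,w$ in which every loop has a single increment, and whose runs end with exactly those values $(v,w)=(u_1,u_2)$ that extend to a solution of $\varphi$ in $\mathbb N^m$.*

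*Proof.* We first normalize $\varphi$, using new unknowns over $\mathbb N$. For each atom $\ell\mid\ell'$, introduce $d,h,r$ and require
$$
d=\pm\ell,\qquad h+r=\pm\ell',\qquad d\mid h,\qquad (r<d\ \vee\ d=0),
$$
where $\pm$ abbreviates a disjunction. These constraints always have exactly one solution $(d,h,r)$, and $r=0$ iff $\ell\mid\ell'$. Replace the atom with $r=0$. After removing negations, we have a conjunction of divisibilities between unknowns, together with one positive combination $\Theta$ of atoms $\ell\ge0$.

Introduce an unknown $t_\theta$ for each subformula $\theta$ of $\Theta$. Replace $\Theta$ with $t_\Theta\ge1$ and the constraints

- $\ell\ge0\vee t_\theta=0$, if $\theta$ is $\ell\ge0$;
- $t_\theta\le t_{\theta_1}$ and $t_\theta\le t_{\theta_2}$, if $\theta=\theta_1\wedge\theta_2$;
- $t_\theta\le t_{\theta_1}+t_{\theta_2}$, if $\theta=\theta_1\vee\theta_2$.

By induction, $t_\theta>0$ implies $\theta$. Conversely, if $\Theta$ holds, the truth values of its subformulas satisfy the constraints. Writing all unknowns as $u_i$, every constraint now has the form $\ell\ge0$, or $(\ell\ge0\vee u_j=0)$, or $u_i\mid u_j$.

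The script starts with $\{g\mathrel{+}=1\}^*;\{b\mathrel{+}=1\}^*$ and never changes $g,b$ again. It represents $u_i$ as $g\bmod(1+ib)$, and by (F4) every tuple can be represented. The fragment
$$
\mathtt{read}_i:\qquad w:=g;\quad\{w\mathrel{-}=1+ib\}^*;\quad\text{test }0\le w\le ib
$$
sets $w$ to $u_i$. The fragment $\mathtt{load}(\ell)$ sets $v$ to the value of $\ell=c_0+\sum_i c_iu_i$. It executes $v:=c_0$ and then, for each $i$, $\mathtt{read}_i;\ v:=v+c_iw$. The three forms of constraint are checked by

- $\mathtt{load}(\ell)$; test $v\ge0$;
- $\mathtt{load}(\ell)$; $\mathtt{read}_j$; test $v\ge0\vee w=0$;
- $\mathtt{load}(u_i)$; $\mathtt{read}_j$; $\{w\mathrel{-}=v\}^*$; test $w=0$.

The script checks every constraint and ends with $\mathtt{load}(u_1);\mathtt{read}_2$. ∎

### Constant and Proportional Actions

The encoding of a proportional action is nonlinear. However, once $k\ge2$, the count $k$ is visible only through a single product $k\rho$. The formula therefore needs to say only that some quantity is a multiple of $\rho$.

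**Theorem 1.** *Pattern satisfiability is*

1. *NP-complete for constant problems, and*
2. *NEXP-complete for proportional problems.*

*Both lower bounds hold with $n=1$ and a simple and complete pattern. The first needs no numeric variables, and the second needs only four.*

*Proof.* Consider a position of the encoding with action $a$, count $k$ and source state $s$. The variable $k$ occurs only in comparisons with 0 and 1, and in products $k\psi(s)$ where $\psi$ is a rate of $a$. Introduce a variable $t_\psi$ for each such product, and Boolean variables that select one of the cases $k=0$, $k=1$ and $k\ge2$. The selected case determines all the comparisons. In the first two cases, require $t_\psi=0$ and $t_\psi=\psi(s)$, respectively. The third case is allowed only if $a$ is eligible.

For a constant problem, the requirement $t_\psi=k\psi$ in the third case is linear. Hence (F1) gives membership in NP.

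For a proportional problem, write each rate of $a$ as $\psi=c_\psi\rho$, and abbreviate $\rho(s)$ to $\rho$. In the third case, require $t_\psi=c_\psi t$ for a new variable $t$. There is an integer $k\ge2$ with $t=k\rho$ iff
$$
(\rho=0\wedge t=0)\ \vee\ \big(\rho\mid t\ \wedge\ (0<2\rho\le t\ \vee\ t\le2\rho<0)\big).
$$
Using this condition eliminates $k$. The result is an equisatisfiable formula of polynomial size, made of Boolean variables and of linear comparisons and divisibilities over $\mathbb Q$.

Finitely many rationals have a common denominator. We may thus replace each rational variable $v$ with $\hat v/\delta$, where the $\hat v$ and $\delta\ge1$ are integer variables. Multiply both sides of each atom by $\delta$ and by a positive common denominator of its coefficients. This preserves comparisons and divisibilities, and makes both sides linear in $\delta$ and the $\hat v$. Coding Booleans as 0 and 1 gives an EPAD formula, so (F2) gives membership in NEXP.

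For NP-hardness, take a propositional formula as the goal, with all variables initially false and one action $\langle\emptyset,\{p:=\top\}\rangle$ for each variable $p$. For NEXP-hardness, take an EPAD formula and write each variable as a difference of two natural numbers. Then apply Lemmas 2 and 1. A single increment is always proportional, so (F2) completes the proof. ∎

### Steerable Actions

A steerable action reveals both its count $k$ and a product of $k$ with a state value, so it can compute one square. Divisibility then lets one large square certify any number of small ones. Recovering small products from congruences with a large modulus is an established device (Kosovskii 1974; see also Barros, Cadilhac, and Pérez 2026). Here it lets us use the action only once.

**Theorem 2.** *Fix any steerable set $E$ of linear increments. Pattern satisfiability is undecidable for problems in which one eligible action has effects $E$ and all other eligible actions are proportional. This holds with $n=1$, a simple and complete pattern, and four numeric variables besides those of $E$.*

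*Proof.* We can name intermediate results and use $2uu'=(u+u')^2-u^2-u'^2$. Thus, by (F3), solvability over $\mathbb N$ is undecidable for systems of linear equations and equations $s=u^2$.

Given such a system, add two unknowns $N,M$, shared by all the equations. Replace each $s=u^2$ with
$$
(u+1)\mid N,\qquad(u+2)\mid N,\qquad s<N,\qquad(N+u)\mid(M-s).\tag{1}
$$
Call the resulting EPAD formula $\varphi$. We claim that the system is solvable iff $\varphi$ has a solution over $\mathbb N$ with $M=N^2$.

Given a solution of the system, choose for $N$ a common multiple of all the numbers $(u+1)(u+2)$ that exceeds every $s$. Then (1) holds, because $N+u$ divides $N^2-u^2$.

Conversely, assume (1) and $M=N^2$. We have $N>0$, and $u+1$ and $u+2$ are coprime. Hence $u^2<(u+1)(u+2)\le N$, and so $|u^2-s|<N$. Since $N^2\equiv u^2\pmod{N+u}$, the number $N+u$ divides $u^2-s$. Therefore $s=u^2$, which proves the claim.

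Apply Lemma 2 to $\varphi$, using variables that do not occur in $E$, so that the runs end with $(v,w)=(N,M)$. It remains to test $w=v^2$.

Choose two increments $x_1\mathrel{+}=\psi_1$ and $x_2\mathrel{+}=\psi_2$ of $E$ with independent rates. Let $\vec y$ be the variables in these rates, and let $\Psi(\vec y)=(\psi_1,\psi_2)$. The image of $\Psi$ lies in no line through the origin. So there are rational points $\vec c_0,\vec c_1$ with $\Psi(\vec c_0)$ and $\Psi(\vec c_1)$ linearly independent. Then $\vec p=\Psi(\vec c_0)$ and $\vec q=\Psi(\vec c_1)-\Psi(\vec c_0)$ are also independent. Append
$$
\vec y:=\vec c_0+v(\vec c_1-\vec c_0);\quad(x_1,x_2):=(0,0);\quad E^*;\quad\text{test }(x_1,x_2)=v\vec p+w\vec q.
$$
The map $\Psi$ is affine and $E$ does not change $\vec y$. Hence $k$ iterations give $(x_1,x_2)=k\vec p+kv\vec q$. The test succeeds iff $k=v$ and $w=v^2$. Lemma 1 completes the reduction. ∎

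By Theorems 1 and 2, the proportional sets form a maximal family of increment sets that can be rolled freely while retaining decidability.

### Two and Three Numeric Variables

For `drive`, Theorem 2 uses seven numeric variables. We now show that its own three are enough. The difficulty is that one multiplication occupies all three, leaving no variable to hold the rest of the computation. We therefore keep all data as the digits of $z$ in base $y$, and we multiply by temporarily hiding a digit in the base.

States are written $(x,y,z)$, and they are integral in every run considered below. We use `drive` and `refuel` also as names for their effects. The fragment
$$
\mathtt{slide}:\qquad\mathtt{drive}^*;\ (x,z):=(-x,-z);\ \mathtt{drive}^*;\ (x,z):=(-x,-z)
$$
leads from $(x,y,z)$ exactly to the states $(x+ky,\,y,\,z-k)$ with $k\in\mathbb Z$. Define
$$
\begin{aligned}
\mathtt{push}:&\qquad\mathtt{slide};\quad\text{test }z=0;\quad(x,z):=(0,x),\\
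\mathtt{pop}:&\qquad(x,z):=(z,0);\quad\mathtt{slide};\quad\text{test }-y<2x<y.
\end{aligned}
$$
Thus `push` leads from $(x,y,z)$ exactly to $(0,y,yz+x)$. From $(0,y,Z)$ with $y>0$, `pop` leads exactly to the integer states $(r,y,q)$ with $Z=qy+r$ and $2|r|<y$. There is at most one such state. For $c\in\mathbb Z$, the fragments $\mathtt{push}_c$ and $\mathtt{pop}_c$ work in base $y-c$: they enclose `push` and `pop` between $y:=y-c$ and $y:=y+c$.

Fix unknowns $u=(u_1,\ldots,u_m)$. Let $\mathcal R=\mathbb Z[u]$ and $\|u\|=2+\sum_iu_i$. We describe a list of digits by a polynomial $P\in\mathcal R[T]$, whose *coefficients* are elements of $\mathcal R$.

Write $P\Rightarrow P'$ if there are an exponent $e$ and a script over $x,y,z$, with no loops other than $\mathtt{drive}^*$, that satisfy the following. For every $u\in\mathbb N^m$ and every integer $B\ge\|u\|^e$, the script has a run from $(0,B,P(B))$, and every such run ends in $(0,B,P'(B))$. Here the coefficients are evaluated at $u$.

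The relation $\Rightarrow$ is transitive, and $e$ can be increased without changing the script. Since $\|u\|\ge2$, any requirement $B>\kappa|h(u)|+\kappa'$, with $h\in\mathcal R$ and constants $\kappa,\kappa'$, is met for all $u$ by taking $e$ large enough.

**Lemma 3.** *Let $P\in\mathcal R[T]$ and $d\in\mathcal R$. Then*

1. *$P\Rightarrow TP+\kappa$ for every $\kappa\in\mathbb Z$;*
2. *$P\Rightarrow P-2P(c)$ for every $c\in\mathbb N$;*
3. *$TP+Kd\Rightarrow TP+d$ for every integer $K\ge1$;*
4. *$TP+d\Rightarrow(T+d)P$.*

*Proof.* For item 1, use $\mathtt{push};\ z:=z+\kappa$.

For item 2, write $P=(T-c)Q+P(c)$. If $B>2|P(c)|+c$, then $\mathtt{pop}_c$ leads to $(P(c),B,Q(B))$. Follow it with $x:=-x;\ \mathtt{push}_c$.

For item 3, use $\mathtt{pop};\ x:=x/K;\ \mathtt{push}$. This works if $B>2K|d|$.

For item 4, assume $B>3|d|+1$, and put $Z=P(B)$ and $C=B+d-1$. Both $B$ and $C$ exceed $2|d|$. From $(0,B,BZ+d)$ we proceed as follows.

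| Instruction | Resulting state |
|---|---|
| $\mathtt{pop}$ | $(d,\ B,\ Z)$ |
| $y:=y+x-1$ | $(d,\ C,\ Z)$ |
| $\mathtt{push}$ | $(0,\ C,\ CZ+d)$ |
| $\mathtt{push}_{-1}$ | $(0,\ C,\ (C+1)(CZ+d))$ |
| $\mathtt{pop}$ | $(d,\ C,\ (C+1)Z+d)$ |
| $(x,y,z):=(0,\ y-x+1,\ z-x)$ | $(0,\ B,\ (B+d)Z)$ |

The second `pop` uses the identity $(C+1)(CZ+d)=C\big((C+1)Z+d\big)+d$. ∎

**Example (cont'd).** In base 100, the value $z=703$ holds the digits 7 and 3. The script for item 4 passes through $(3,100,7)$, $(3,102,7)$, $(0,102,717)$, $(0,102,73851)$ and $(3,102,724)$. It ends in $(0,100,721)$, whose last digit is $21=7\times3$.

These operations also give access to the digits deep inside the list.

**Lemma 4.** *Let $P\in\mathcal R[T]$.*

1. *If $h$ is an integer linear combination of the coefficients of $P$, then $P\Rightarrow TP+h$.*
2. *If $d$ is a coefficient of $P$, then $P\Rightarrow P'$ for some $P'$ whose coefficients include $p$ and $dp$ for every coefficient $p$ of $P$.*

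*Proof.* Write $P=\sum_{j=0}^rp_jT^j$.

For item 1, let $U\in\mathcal R[T]$. Applying Lemma 3(2) at $c$ and then at 0 gives $U\Rightarrow U+2(U(c)-U(0))$. The opposite order gives $U\Rightarrow U-2(U(c)-U(0))$. Whenever $U=TP+h'$ with $h'\in\mathcal R$, we have $U(c)-U(0)=cP(c)$. Starting from Lemma 3(1) and repeating these steps, we get
$$
P\Rightarrow TP+2\sum_{c=1}^{r+1}\mu_c\,c\,P(c)=TP+\sum_{j=0}^r\Big(2\sum_{c=1}^{r+1}\mu_c\,c^{j+1}\Big)p_j
$$
for arbitrary integers $\mu_c$. The matrix $(c^{j+1})$ is a Vandermonde matrix with rescaled rows, so it is invertible over $\mathbb Q$. After clearing denominators, we can make the added sum equal to $Kh$ for some integer $K\ge1$. Lemma 3(3) removes the factor $K$.

For item 2, note that item 1 keeps all existing coefficients. Use it repeatedly to append $0,p_r,0,p_{r-1},\ldots,0,p_0$ and finally $d$. This gives $P\Rightarrow TU+d$, where
$$
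U=T^{2r+2}P+\sum_{j=0}^rp_jT^{2j}.
$$
By Lemma 3(4), $P\Rightarrow(T+d)U$. For $0\le j\le r$, the coefficients of $T^{2j+1}$ and $T^{2j}$ in $(T+d)U$ are $p_j$ and $dp_j$. ∎

It remains to guess $u$ and to certify, with the same three variables, that the base is large enough for it.

**Theorem 3.** *Allow any number of Boolean variables.*

1. *Pattern satisfiability is NP-complete with at most one numeric variable, and in NEXP with at most two.*
2. *For every recursively enumerable $S\subseteq\mathbb N$, there are a problem $\Pi$ with $V_N=\{x,y,z\}$ and a simple and complete pattern $\prec$ with the following property. For every $t\in\mathbb N$, once $x=t$ is added to the goal, $\Pi^\prec_1$ is satisfiable iff $t\in S$. Every eligible action of $\Pi$ has the effects of `drive` or of `refuel`.*

*In particular, pattern satisfiability is undecidable with three numeric variables, even for fixed actions, a fixed pattern and $n=1$.*

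*Proof.* A rate contains no variable assigned by its action. With one numeric variable, all rates are therefore constant. With two, an eligible action either has one increment, or increments both variables and has constant rates. In both cases it is proportional. Item 1 follows from Theorem 1.

For item 2, take $f\in\mathcal R$ for $S$ as in (F3), and let
$$
P_0=-\Big(\sum_{i=1}^mu_i\Big)T^m+\sum_{i=1}^mu_iT^{m-i}.
$$
Append the coefficient 1 by Lemma 3(1). Repeated use of Lemma 4(2) then gives $P_0\Rightarrow P_1$, where the coefficients of $P_1$ include $u_1$ and all the monomials of $f$. Two uses of Lemma 4(1) give
$$
P_0\Rightarrow T^2P_1+Tu_1+f.\tag{2}
$$
Fix a script $\Gamma$ and an exponent $e$ for (2). Increase $e$ so that $e\ge m+1$ and $\|u\|^e>2\max(u_1,|f(u)|)$ for all $u\in\mathbb N^m$. The full script has four phases.

*Choosing the base.* Execute $\mathtt{refuel}^*;\ (y,z):=(z+2,1)$. This reaches $(0,H,1)$ for an arbitrary integer $H\ge2$. Execute `push` $e$ times and then $(y,z):=(z,2-y)$. The state is now $(0,B,2-H)$, with $B=H^e$.

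*Choosing the digits.* Execute $m$ copies of
$$
(x,z):=(z,0);\quad\mathtt{refuel}^*;\quad(x,z):=(z,x);\quad\text{test }mx<y-1;\quad\mathtt{push}.
$$
These choose arbitrary $u_i\in\mathbb N$ with $mu_i<B-1$. They reach $(0,B,Z)$, where $Z=(2-H)B^m+\sum_iu_iB^{m-i}$.

*Certifying the base.* Execute $\mathtt{pop}_1$; test $x=0$; $\mathtt{push}_1$. This has a run iff $B-1$ divides $Z$, and it then restores the state. We have
$$
Z\equiv\sum_iu_i-(H-2)\pmod{B-1},
$$
and both $\sum_iu_i$ and $H-2$ lie in $[0,B-1)$. So the phase succeeds iff $H=\|u\|$. Every run that gets this far is therefore in the state $(0,B,P_0(B))$ with $B=\|u\|^e$. Conversely, every $u\in\mathbb N^m$ arises in this way, since $H=\|u\|$ gives $mu_i\le m(H-2)<H^e-1$.

*Evaluating $f$.* Execute $\Gamma$; `pop`; test $x=0$; `pop`. By (2) and the choice of $e$, the first `pop` puts $f(u)$ in $x$. If the test succeeds, the second `pop` puts $u_1$ in $x$.

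The final values of $x$ are thus exactly the elements of $S$. Lemma 1 gives $\Pi$ and $\prec$. ∎

Take $S$ to be undecidable. By the theorem, every sound solver fails to refute infinitely many unsatisfiable formulas $\Pi^\prec_1$, all from this one domain.

## Consequences for Other Encodings

In the rolled-up encoding $\Pi^R_n$, each step has one count for each action, and ineligible actions have counts of at most 1. Preconditions and effects are encoded as in $R_a$, but all are evaluated at the start of the step. A variable keeps its value if no executed action assigns it. Two distinct actions are *mutex*, and cannot share a step, if one assigns a numeric variable occurring in the other or falsifies a Boolean precondition of the other. This encoding shows the same three levels of difficulty, one step later.

**Theorem 4.** *Satisfiability of $\Pi^R_1$ is NP-complete for arbitrary problems. Satisfiability of $\Pi^R_2$ is NP-complete for constant problems, NEXP-complete for proportional problems, and undecidable in general.*

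*Proof.* In $\Pi^R_1$ all rates are evaluated in $I$. Substituting the initial values makes the formula linear, and (F1) applies. The other upper bounds and NP-hardness follow as in Theorem 1, since counts again occur only in comparisons with 0 and 1 and in products with rates.

For NEXP-hardness, take constraints in the normal form from the proof of Lemma 2. All numeric variables start at 0. Each unknown $u_i$ becomes a variable with the action $\langle\emptyset,\{u_i\mathrel{+}=1\}\rangle$. Each constraint $u_i\mid u_j$ gets a fresh variable $h$, the action $\langle\{u_i>0\},\{h\mathrel{+}=u_i\}\rangle$ and the goal $h=u_j$. The remaining constraints become goals.

The action for $u_i\mid u_j$ is not executable in step 1. If it is executed in step 2, the mutex condition keeps $u_i$ fixed during that step. So $h$ always ends as a multiple of $u_i$, and every model gives a solution. Conversely, a solution gives a model that sets the $u_i$ in step 1 and the variables $h$ in step 2. No two actions within either step are mutex.

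For undecidability, start from a system of linear equations and equations $u_j=u_i^2$. Treat each of the latter in the same way, using the action $\langle\{u_i>0\},\{h\mathrel{+}=u_i,\ h'\mathrel{+}=1\}\rangle$ with fresh $h,h'$, and the goals $h=u_j$ and $h'=u_i$. Every model ends with $h=h'u_i$, so the same argument applies. ∎

One might hope to avoid these costs with a different encoding. Call an algorithm a *substitute* if it maps $\Pi$ and $\prec$ to a formula that is (i) satisfiable whenever $\Pi^\prec_1$ is, and (ii) satisfiable only if $\Pi$ has a plan. An encoding *dominates* another if it is satisfiable at every bound at which the other is. So every correct computable encoding that dominates the pattern encoding gives a substitute.

**Theorem 5.**

1. *For every substitute, satisfiability of its output formulas is undecidable, even on problems with three numeric variables.*
2. *No polynomial-time substitute produces quantifier-free linear formulas, even on proportional problems with four numeric variables.*

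*Proof.* Consider a problem given by Lemma 1, possibly with further numeric goals. It has a plan iff $\Pi^\prec_1$ is satisfiable. On such problems, a substitute therefore outputs a formula equisatisfiable with $\Pi^\prec_1$. Item 1 follows from the construction in Theorem 3. A substitute as in item 2 would put EPAD satisfiability in NP, by the reduction in Theorem 1 and (F1). Then (F2) gives NP = NEXP, contradicting the nondeterministic time hierarchy theorem. ∎

A planner can regain decidability by adding $k\le1$ for the steerable actions, which a rank computation identifies. The proof of Theorem 1 then puts satisfiability in NEXP for every problem. The restricted encoding is correct, and it is complete for complete patterns. It also still dominates the $R^2\exists$ encoding (Bofill, Espasa, and Villaret 2017) for any action order that is a subsequence of the pattern, because that encoding executes each action at most once per step, in that order.

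## Conclusions

We located the border of decidability for the pattern encoding, both in the form of the rolled effects and in the number of numeric variables. The table collects the results, with Boolean variables unrestricted.

| Eligible actions | At most 1 numeric variable | 2 | 3 | 4 or more |
|---|---|---|---|---|
| Constant | NP-complete | NP-complete | NP-complete | NP-complete |
| Proportional | NP-complete | in NEXP | in NEXP | NEXP-complete |
| Arbitrary | NP-complete | in NEXP | undecidable | undecidable |

The entries "in NEXP" are NP-hard, and we leave their exact complexity open. All the results concern the worst case. We have not tested whether solvers benefit in practice from treating proportional actions through divisibility.
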